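# The Cost of Not Knowing the Best Weights in the Hybrid Mann-type Algorithm: Sharp Exponents 2, 3/2 and 4/3 for Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid Mann-type algorithm of Thammasiri and Ungchittrakool takes each iterate from a triangle instead of a segment. We determine how much this freedom can be worth on an individual problem given by a nonexpansive mapping and a monotone Lipschitz operator. The parameters stay in a fixed compact range, and the relative accuracy is fixed. Suppose that the best constant parameters for the problem reach half the required tolerance in $N$ iterations. Then any constant parameters reach the required tolerance in $O(N^2)$ iterations. One predetermined schedule needs $O(N^{3/2})$, and one deterministic adaptive rule needs $O(N^{4/3})$. We prove that each exponent is optimal in its class. In particular, the third vertex gives at most a square-root speed-up over the two-vector method with constant step size, and linear problems in $\mathbb R^3$ attain this speed-up.

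**Keywords:** Mann-type algorithm; variational inequality problem; fixed point problem; parameter selection; lower bound

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex, with metric projection $P_C$. For mappings $U,F:H\to H$ we write
$$Fix(U)=\{x: Ux=x\},\qquad VI(C,F)=\{x\in C:\langle Fx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
A *problem* is a triple $(C,F,U)$ in which $U$ is nonexpansive, $F$ is monotone and $1$-Lipschitz, and the closed convex set $S=Fix(U)\cap VI(C,F)$ is nonempty. Any other Lipschitz constant can be absorbed into the step size.

Mann [11] approximated fixed points by averaging a point with its image. Tseng [18] solved variational inequalities with one projection per step. Thong and Hieu [17] joined these two methods and added inertia. Thammasiri and Ungchittrakool [16] then proposed
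$$\begin{cases}w_n=x_n+\mu_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nFw_n),\\ z_n=y_n-\lambda_n(Fy_n-Fw_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nz_n+\alpha_nUz_n,\end{cases}\tag{1.1}$$
with constant $\lambda_n$. The two-vector method of [17] is the case $\beta_n\equiv0$.

Weak convergence of (1.1) is proved in [16], even for quasi-nonexpansive $U$ with $I-U$ demiclosed at zero. Pictures and experiments there suggest that the triangle with vertices $w_n,z_n,Uz_n$ offers better points than the segment $[w_n,Uz_n]$. How large can this advantage be, and how much of it is available when the right weights are unknown?

To make the question precise, fix $0\le\bar\mu<\frac13$, $0<\lambda_-\le\lambda_+<1$ and $0<\alpha_-<\frac12$, and put
$$\mathcal P=\{(\mu,\lambda,\alpha,\beta):\ 0\le\mu\le\bar\mu,\ \lambda_-\le\lambda\le\lambda_+,\ \alpha\ge\alpha_-,\ \beta\ge0,\ \alpha+\beta\le\tfrac12\}.$$
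Every parameter sequence allowed in [16] lies in such a set, with $\lambda_-=\lambda_+$.

A *run* is a sequence generated by (1.1) with $x_0=x_1$ and parameters in $\mathcal P$. A *rule* $\sigma$ chooses each parameter as a deterministic function of the vectors computed so far, including the values of $F$, $U$ and $P_C$. It has no other access to the problem. A rule is *predetermined* if its parameters depend only on $n$, and *constant* if they are fixed numbers.

For a given problem and $0<\varepsilon<R$, define
$$N_\sigma(R,\varepsilon)=\min\{N\ge1:\ \operatorname{dist}(x_n,S)\le\varepsilon\ \text{ whenever } n\ge N \text{ and } \operatorname{dist}(x_1,S)\le R\},$$
with $\min\emptyset=\infty$. Let $N_*(R,\varepsilon)$ be the minimum of $N_\sigma(R,\varepsilon)$ over constant rules. This is the iteration count after perfect tuning to the problem.

For fixed $R/\varepsilon$, we seek the least $p$ for which one rule guarantees $N_\sigma(R,\varepsilon)=O(N_*(R,\varepsilon/2)^p)$ on all problems. The answers are as follows. The upper bounds hold for every $R/\varepsilon$, and the lower bounds are proved at $R/\varepsilon=4$.

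| Class of rules | Optimal $p$ | Extremal problems |
|---|---|---|
| constant | $2$ | linear, in $\mathbb R^3$ |
| predetermined | $3/2$ | linear, in $\mathbb R^3$ |
| deterministic adaptive | $4/3$ | nonlinear, infinite-dimensional |

Several lines of earlier work are related. Park and Ryu [14] found the exact worst-case complexity of nonexpansive fixed point problems. Such bounds concern a whole class and do not compare two methods on the same problem. Effects of parameters on particular linear problems are computed in [3, 12], and a price of unknown problem parameters is studied for stochastic optimization in [5].

Qualitative comparisons of two evolutions on one nonlinear problem go back to Passty [15] and Güler [10]; see Alvarez and Peypouquet [2]. Our comparison lemma follows their idea of restarting one evolution from a point of the other. The closest quantitative results that we know are the square-root limits for lifted Markov processes of Chen, Lovász and Pak [6] and Eberle and Lörler [9], with the matching example in [8]. They are linear analogues of the first row of the table. We know of no earlier counterpart of the other two rows.

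## 2. Preliminaries

The letters $K$ and $c$ denote positive constants that depend only on $\mathcal P$. Unless subscripted, they may change from line to line. The parameter that governs our estimates is the *ratio*
$$\rho_n=\lambda_n\frac{\alpha_n+\beta_n}{\alpha_n}.$$
Its possible values fill the nondegenerate interval $\mathcal I=[\rho_-,\rho_+]$, where $\rho_-=\lambda_-$ and $\rho_+=\lambda_+/(2\alpha_-)$. Given $0<\varepsilon<R$, we put $\kappa=\lceil\log_2(2R/\varepsilon)\rceil\ge2$.

For a run, set
$$d_n=x_n-x_{n-1},\quad \phi_n=\frac{w_n-z_n}{\lambda_n},\quad b_n=z_n-Uz_n,\quad \bar z_n=\frac{z_n+Uz_n}2,\quad v_n=\rho_n\phi_n+b_n.$$
Then $d_{n+1}=\mu_nd_n-\alpha_nv_n$, and $\phi_n-Fy_n$ belongs to the normal cone of $C$ at $y_n$. Hence any two steps, possibly from different runs, satisfy
$$\langle\phi-\phi',y-y'\rangle\ge0,\qquad 2\langle b-b',\bar z-\bar z'\rangle=\|z-z'\|^2-\|Uz-Uz'\|^2\ge0.\tag{2.1}$$
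This applies in particular to $y'=z'=\bar z'\in S$ and $\phi'=b'=0$.

We remove the inertia with sums of the kind used by Attouch and Cabot [4]. Let
$$m_n=\sum_{k\ge n}\mu_n\cdots\mu_k\le\frac{\bar\mu}{1-\bar\mu}<\frac12,\qquad a_n=1+m_{n+1},\qquad \xi_n=x_n+m_nd_n.$$
Since $m_n=a_n\mu_n$, we have
$$\xi_{n+1}=x_n+a_nd_{n+1}=\xi_n-a_n\alpha_nv_n.\tag{2.2}$$
Define also the observable quantity
$$E_n=\|d_n\|^2+\|d_{n+1}\|^2+\|w_n-y_n\|^2.$$
The bounds $\|w_n-z_n\|\le2\|w_n-y_n\|$ and $\alpha_n\|v_n\|\le\|d_n\|+\|d_{n+1}\|$ give
$$\|\phi_n\|+\|b_n\|+\operatorname{diam}\{x_n,x_{n+1},w_n,y_n,z_n,\bar z_n,\xi_n,\xi_{n+1}\}\le K\sqrt{E_n}.\tag{2.3}$$

Put $t_1=0$ and $t_{n+1}=t_n+a_n\alpha_n$, so that $\alpha_-\le t_{n+1}-t_n<1$. Let $\xi(t)$ be the piecewise affine curve with $\xi(t_n)=\xi_n$. Regard $\rho,\phi,b,v,y,z,\bar z,E$ as step functions that take their $n$th value on $[t_n,t_{n+1})$. Then $\xi(0)=x_1$ and $\dot\xi=-\rho\phi-b$. Finally, let
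$$e(t)=\rho\langle\phi,\xi-y\rangle+\langle b,\xi-\bar z\rangle.$$

The first lemma is a form of the usual inertial energy estimate; compare [1, 4].

**Lemma 2.1.** *There are numbers $0\le B_n\le\|d_n\|^2$ such that*
$$2\int_{t_n}^{t_{n+1}}e\ge B_{n+1}-B_n+cE_n.$$
*Moreover, $\int_0^Te\ge c\int_0^TE$ for every $T\ge0$.*

*Proof.* We omit the index $n$ where possible. Put $h=\alpha+\beta$, $g=w-z$ and $u=\alpha v$, so that $u=hg+\alpha b=\mu d_n-d_{n+1}$. With $\bar\xi=(\xi_n+\xi_{n+1})/2$,
$$\frac2a\int_{t_n}^{t_{n+1}}e=2\langle u,\bar\xi-w\rangle+2h\langle g,w-y\rangle+2\alpha\langle b,g\rangle+\alpha\|b\|^2.$$
We have $\bar\xi-w=(a-1)\mu d_n-au/2$, $\|z-y\|\le\lambda\|w-y\|$ and $\alpha\le h\le\frac12$. Therefore
$$\begin{aligned}2\langle u,\bar\xi-w\rangle&=(a-1)(\mu^2\|d_n\|^2-\|d_{n+1}\|^2)-\|u\|^2,\\ 2\langle g,w-y\rangle&\ge\|g\|^2+(1-\lambda^2)\|w-y\|^2,\\ h\|g\|^2+2\alpha\langle b,g\rangle+\alpha\|b\|^2&\ge\|u\|^2/h\ge2\|u\|^2.\end{aligned}$$
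Also $\|u\|^2\ge(1-\mu)\|d_{n+1}\|^2-\mu(1-\mu)\|d_n\|^2$. Together these yield
$$2\int_{t_n}^{t_{n+1}}e\ge(1-m_{n+1}^2-m_n)\|d_{n+1}\|^2-(m_n-m_n^2)\|d_n\|^2+c\|w-y\|^2.$$
Let $\nu=(1-3\bar\mu)/2$. Since $1-m_n-m_{n+1}\ge2\nu$, the first assertion holds with $B_n=(m_n-m_n^2+\nu)\|d_n\|^2$.

As $B_1=0$, summation proves the second assertion at the nodes $T=t_n$. Between consecutive nodes, $\int_0^TE$ is affine, and $\int_0^Te$ is concave because $\dot e=-\|v\|^2$. The assertion follows for all $T$. ∎

**Lemma 2.2.** *Let $V_n=\operatorname{dist}(\xi_n,S)^2+B_n$.*

1. *$V_{n+1}+cE_n\le V_n$, and $\sqrt{V_n}\le\operatorname{dist}(\xi(t),S)+K\sqrt{E_n}$ for $t\in[t_n,t_{n+1}]$.*
2. *If $\operatorname{dist}(x_1,S)\le R$ and $\sqrt{V_n}\le3\varepsilon/4$, then $\operatorname{dist}(x_k,S)\le\varepsilon$ for all $k\ge n+\kappa$.*
3. *If $0\in S$ and $\|x_1\|\le1$, then $\|\xi(t)\|\le1$, $\int_0^\infty E\le K$ and $\int_0^\infty\langle\phi,y\rangle\le K$.*

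*Proof.* For $x^*\in S$,
$$\tfrac12\tfrac{d}{dt}\|\xi-x^*\|^2=-e-\rho\langle\phi,y-x^*\rangle-\langle b,\bar z-x^*\rangle.$$
Both inner products on the right are nonnegative by (2.1). Lemma 2.1 now gives the first inequality in (1), with $x^*=P_S\xi_n$, and gives (3), with $x^*=0$. The second inequality in (1) follows from (2.3).

By (2.2), $x_{k+1}$ is a convex combination of $x_k$ and $\xi_{k+1}$ in which $x_k$ has weight at most $\frac13$. In the situation of (2), convexity of the distance shows that $\operatorname{dist}(x_k,S)\le R$ for all $k$. It also shows that, from index $n$ on, each step divides $[\operatorname{dist}(x_k,S)-3\varepsilon/4]_+$ by at least $3$. Since $3^{-\kappa}R\le\varepsilon/4$, (2) follows. ∎

**Lemma 2.3.** *Consider a run, and a second run, marked by primes, with $x_1'=\xi(s)$. Let $T=t_N'$, and suppose that $|\rho(s+t)-\rho'(t)|\le\Delta$ for $0\le t<T$. Then*
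$$\|\xi(s+T)-x_N'\|^2\le K(1+\Delta^2T)\int_s^{s+T}E.$$

*Proof.* We may assume $N\ge2$. Evaluate unprimed functions at $s+t$, and put $X=\xi-\xi'$ and $\mathcal E=\int_s^{s+T}E$. Then $X(0)=0$ and
$$\dot X=-\rho'(\phi-\phi')-(b-b')-(\rho-\rho')\phi.$$
By (2.1) and then (2.3),
$$\begin{aligned}\tfrac12\tfrac d{dt}\|X\|^2&\le-\rho'\langle\phi-\phi',(\xi-y)-(\xi'-y')\rangle-\langle b-b',(\xi-\bar z)-(\xi'-\bar z')\rangle+\Delta\|\phi\|\|X\|\\&\le-e'+K\big(E+\sqrt{EE'}+\Delta\sqrt E\,\|X\|\big).\end{aligned}$$
Integrate, apply Lemma 2.1 to the primed run, and absorb $\sqrt{EE'}$ by Young's inequality. For $t\le T$ this gives
$$\|X(t)\|^2+c\int_0^tE'\le K\mathcal E+K\Delta\sqrt{T\mathcal E}\,\max_{[0,T]}\|X\|.$$
Hence both $\max_{[0,T]}\|X\|^2$ and $\int_0^TE'$ are at most $K(1+\Delta^2T)\mathcal E$. Finally, $\|\xi'(T)-x_N'\|^2\le E'_{N-1}\le K\int_0^TE'$. ∎

The next lemma says that a fast rule forces progress at nearby ratios.

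**Lemma 2.4.** *Let $\sigma'$ be a rule with $N=N_{\sigma'}(R,\varepsilon/2)<\infty$, and let $k\ge K_0N$, where $K_0=\lceil1/\alpha_-\rceil$. Consider a run with $\operatorname{dist}(x_1,S)\le R$ and $\sqrt{V_{n+k}}\ge3\varepsilon/4$. Suppose that each of $\rho_n,\dots,\rho_{n+k-1}$ is within $\Delta$ of every ratio used by $\sigma'$. Then*
$$\sum_{i=n}^{n+k-1}E_i\ge\frac{ck}{N+\Delta^2N^2}\,V_{n+k}.$$

*Proof.* First let $k=K_0N$. Start $\sigma'$ at $\xi_n$. Since $\operatorname{dist}(\xi_n,S)\le R$, we have $\operatorname{dist}(x_N',S)\le\varepsilon/2$. Moreover $t_N'<N\le t_{n+k}-t_n$. Apply Lemma 2.3 with $s=t_n$, and Lemma 2.2(1) at the time $t_n+t_N'$. We obtain
$$\sqrt{V_{n+k}}\le\frac\varepsilon2+K\Big((1+\Delta^2N)\sum_{i=n}^{n+k-1}E_i\Big)^{1/2}.$$
As $\varepsilon/2\le\frac23\sqrt{V_{n+k}}$, the assertion follows. For general $k$, add this estimate over $\lfloor k/(K_0N)\rfloor$ consecutive blocks and use that $V_n$ is nonincreasing. ∎

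## 3. Main Results

For each $\rho\in\mathcal I$, fix an element of $\mathcal P$ with ratio $\rho$. *Using the ratio $\rho$* will mean using these parameters. When $\lambda_-=\lambda_+$, one can take $\mu=0$ and $\alpha=\alpha_-$, and vary only the weight $\beta$.

**Sweeping rule.** At step $n$ use the ratio
$$\rho_n=\frac{\rho_++\rho_-}2+\frac{\rho_+-\rho_-}2\cos(\ln n).$$

**Scoring rule.** Perform rounds $q=1,2,4,8,\dots$. In round $q$, the candidate ratios are the midpoints of $q$ equal subintervals of $\mathcal I$, and each starts with score $+\infty$. Repeat the following *block* $2q\kappa$ times:

1. Select a candidate with maximal score, taking the smallest one in a tie.
2. Use it for $q^3$ steps.
3. Replace its score by the sum of $E_n$ over these steps.

The sweeping rule is predetermined. The scoring rule needs only $\kappa$ and the observed values $E_n$. Neither rule restarts the iteration.

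**Theorem 3.1.** *Let $F$ be monotone and $1$-Lipschitz, let $U$ be nonexpansive, and let $S\ne\emptyset$. For $0<\varepsilon<R$ the following hold, with $K$ depending only on $\mathcal P$.*

1. *Let $\sigma,\sigma'$ be rules and $N=N_{\sigma'}(R,\varepsilon/2)<\infty$. If every ratio used by $\sigma$ is within $\Delta$ of every ratio used by $\sigma'$, then*
$$N_\sigma(R,\varepsilon)\le K\kappa\,(N+\Delta^2N^2).$$
*In particular, any two rules satisfy $N_\sigma(R,\varepsilon)\le K\kappa\,N_{\sigma'}(R,\varepsilon/2)^2$.*
2. *The sweeping rule satisfies $N_\sigma(R,\varepsilon)\le K\kappa\,N_*(R,\varepsilon/2)^{3/2}$.*
3. *The scoring rule satisfies $N_\sigma(R,\varepsilon)\le K\kappa\,N_*(R,\varepsilon/2)^{4/3}$.*

*Proof.* Fix a run of $\sigma$ with $\operatorname{dist}(x_1,S)\le R$. Call it *finished* at $n$ if $\sqrt{V_n}\le3\varepsilon/4$. By Lemma 2.2(2), it suffices to bound the first such $n$. Since $4^{-\kappa}R^2\le\varepsilon^2/4$, the run is finished once $V$ has been divided by $4$ a total of $\kappa$ times.

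**Claim 1.** *Assertion (1) holds.*

Take $k=\lceil K_1(N+\Delta^2N^2)\rceil$ with $K_1$ large. By Lemmas 2.2(1) and 2.4, either the run is finished at $n+k$, or $V_{n+k}\le V_n/4$. Thus any $\kappa k$ consecutive steps whose ratios satisfy the hypothesis on $\Delta$ finish the run. The last statement of (1) is the case $\Delta=|\mathcal I|$.

For the remaining claims we may assume $N:=N_*(R,\varepsilon/2)<\infty$. Let $\sigma'$ be a constant rule that attains $N$, and let $\rho_*$ be its ratio.

**Claim 2.** *Assertion (2) holds.*

Put $k=\lceil2K_1N\rceil$ and $s_0=(1+\rho_+)\kappa k\sqrt N$. As a function of a real variable, the sweeping formula takes the value $\rho_*$ at some $s\in[s_0,e^{2\pi}s_0]$. On $[s_0,\infty)$ its derivative has modulus at most $\rho_+/s_0$. Hence the $\kappa k$ steps starting at $\lceil s\rceil$ satisfy $|\rho_n-\rho_*|\le N^{-1/2}$. The proof of Claim 1, with $\Delta=N^{-1/2}$, shows that the run is finished at $\lceil s\rceil+\kappa k\le K\kappa N^{3/2}$.

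**Claim 3.** *Assertion (3) holds.*

Consider the first round with $q\ge K_2N^{1/3}$, where $K_2$ is large. Split it into $\kappa$ groups of $2q$ blocks. Let $V_{\rm in}$ and $V_{\rm out}$ be the values of $V$ at the start and end of one group, and suppose that the run is not finished at its end.

Some candidate is within $|\mathcal I|/q$ of $\rho_*$. By Lemma 2.4, from the start of the round to the end of the group its score is at least
$$\omega V_{\rm out},\qquad\text{where }\ \omega=\frac{cq^3}{N+N^2/q^2}.$$
At most $q$ blocks of the group are the last ones in the group to use their candidate. Each of the other blocks, of which there are at least $q$, produces a score that is later selected as maximal within the group. That score is therefore at least $\omega V_{\rm out}$. By Lemma 2.2(1),
$$V_{\rm in}-V_{\rm out}\ge cq\omega V_{\rm out}\ge c\min\{q^4/N,\ q^6/N^2\}V_{\rm out}\ge3V_{\rm out},$$
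provided that $K_2$ is large enough. So the run is finished by the end of this round. The number of steps up to then is at most $4\kappa q^4\le K\kappa N^{4/3}$. ∎

We say that a rule has *fixed ratio* if $\rho_n\equiv\rho$ for a number $\rho$ chosen in advance. Constant rules have this property.

**Theorem 3.2.** *There are $c,M_0>0$, depending only on $\mathcal P$, with the following property. For every $M\ge M_0$ and every rule $\sigma$, there is a problem with $C=H$ and $S=\{0\}$ such that*
$$N_*(1,\tfrac18)\le M\qquad\text{and}\qquad N_\sigma(1,\tfrac14)\ge cM^p,$$
*in each of these cases:*

1. *$p=2$, if $\sigma$ has fixed ratio, with $H=\mathbb R^3$ and $F,U$ linear;*
2. *$p=3/2$, if $\sigma$ is predetermined, with $H=\mathbb R^3$ and $F,U$ linear;*
3. *$p=4/3$, if $\sigma$ is any deterministic rule on a separable infinite-dimensional $H$, with $U$ a linear isometry.*

*Proof.* We use the examples of Section 4, which depend on a small parameter $\delta>0$.

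Example 4.1 has a further parameter $\rho_*\in\mathcal I$ and satisfies $N_*(1,\frac18)\le K\delta^{-2}$. Choose $\delta$ so that this bound equals $M$. For (1), let $\rho_*$ be the endpoint of $\mathcal I$ farthest from the ratio of $\sigma$, and apply (4.4). For (2), apply Claim 4 of that example.

Example 4.2 satisfies $N_*(1,\frac18)\le K\delta^{-3/2}$ and $N_\sigma(1,\frac14)\ge c\delta^{-2}$. Choosing $\delta$ in the same way gives (3). ∎

**Corollary 3.3** (triangle against segment). *On every problem, each rule $\sigma$ with $\beta_n\equiv0$ satisfies $N_\sigma(R,\varepsilon)\le K\kappa N_{\sigma'}(R,\varepsilon/2)^2$ for every rule $\sigma'$. Conversely, for each $M\ge M_0$ there is one linear problem in $\mathbb R^3$ with $N_*(1,\frac18)\le M$ on which every rule with $\beta_n\equiv0$ and constant step size in $[\lambda_-,\lambda_+]$ has $N_\sigma(1,\frac14)\ge cM^2$.*

*Proof.* The first part is Theorem 3.1(1). The rules in the second part have fixed ratio at most $\lambda_+<\rho_+$. Take $\rho_*=\rho_+$ in Example 4.1 and use (4.4). ∎

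## 4. Extremal Examples

In this section $\delta>0$ is smaller than a constant that depends only on $\mathcal P$. All runs start in the closed unit ball, so Lemma 2.2(3) applies in both examples.

**Example 4.1** (a narrow resonance). Let $C=H=\mathbb R\times\mathbb C\cong\mathbb R^3$ and $\rho_*\in\mathcal I$. Define
$$F(u,\zeta)=(\delta^2\operatorname{Re}\zeta,\ i\delta\zeta-\delta^2u),\qquad U(u,\zeta)=(u,\ e^{i\rho_*\delta}\zeta).$$
Then $F$ is skew, $\|F\|\le1$, $U$ is an isometry, and $S=\{0\}$.

Put $Q(u,\zeta)=(0,\zeta)$ and $J(u,\zeta)=(0,i\zeta)$, and write $\xi(t)=(u(t),\zeta(t))$. Since $\|b\|\ge c\delta\|Qz\|$, (2.3) gives
$$\delta\|Qz\|+\delta|\zeta|\le K\sqrt E.\tag{4.1}$$
Let $W=W(t)=\rho F-\rho_*\delta J$. This operator is skew, and
$$W(u,\zeta)=(\rho\delta^2\operatorname{Re}\zeta,\ i\delta(\rho-\rho_*)\zeta-\rho\delta^2u).$$
Because $\phi=Fy$, we have
$$\dot\xi=-Wy+f,\qquad f=Qf,\qquad\|f\|\le K\delta\sqrt E.\tag{4.2}$$
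Indeed, $f=\rho_*\delta J(z-y)+(U-I-\rho_*\delta J)z$, and the last term has norm at most $K\delta^2\|Qz\|$.

**Claim 1.** $N_*(1,\frac18)\le K\delta^{-2}$.

Use the ratio $\rho_*$ at every step. By (4.1) and (4.2), both $|\dot u|$ and $|\dot\zeta-\rho_*\delta^2u|$ are at most $K\delta\sqrt E$. As in hypocoercivity arguments [19], we differentiate a mixed term:
$$\frac d{dt}(u\operatorname{Re}\zeta)\ge\rho_*\delta^2u^2-K\delta\sqrt E\,(|u|+|\zeta|)\ge c\delta^2\|\xi\|^2-KE.$$
The last step uses Young's inequality and (4.1). Integration gives $\int_0^\infty\|\xi\|^2\le K\delta^{-2}$. By Lemma 2.2(1), $nV_n\le\sum_iV_i\le K\delta^{-2}$. Now apply Lemma 2.2(2).

Next, run any rule $\sigma$ from $x_1=(1,0)$, and define the complex function $\chi$ by
$$\dot\chi=\rho\delta^2-\big(\delta^2+i\delta(\rho-\rho_*)\big)\chi,\qquad\chi(0)=0.$$
Variation of constants gives $|\chi|\le\rho_+$.

**Claim 2.** *If $T\ge N_\sigma(1,\frac14)$, then*
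$$\delta^2\int_0^T|\chi|^2+\delta^4T\ge c_1.\tag{4.3}$$

Put
$$\theta(t)=\exp\Big(-\tfrac12|\chi(t)|^2-\delta^2\int_0^t|\chi|^2\Big),\qquad\psi=\theta\cdot(1,\chi).$$
Then $\psi(0)=x_1$, $\|\psi\|^2\le e^{-|\chi|^2}(1+|\chi|^2)\le1$, and $\dot\theta=-\rho\delta^2\theta\operatorname{Re}\chi$. It follows that
$$\dot\psi+W\psi=\big(0,\,-\delta^2\theta(1+\rho\operatorname{Re}\chi)\chi\big),\qquad\|W\psi\|\le K(\delta|\chi|+\delta^2).$$
By (4.2) and the skewness of $W$,
$$\frac d{dt}\langle\psi,\xi\rangle=\langle\dot\psi+W\psi,\xi\rangle+\langle W\psi,y-\xi\rangle+\langle Q\psi,f\rangle.$$
By (2.3), (4.1) and (4.2), each term has modulus at most $K(\delta|\chi|+\delta^2)\sqrt E$. The Cauchy–Schwarz inequality yields
$$\|\xi(T)\|\ge1-K\Big(\delta^2\int_0^T|\chi|^2+\delta^4T\Big)^{1/2}.$$
On the other hand, let $N=N_\sigma(1,\frac14)$. For $n>N$ we have $\|\xi_n\|\le(1+2m_n)/4\le\frac12$. Since $t_{N+1}\le N\le T$, it follows that $\|\xi(T)\|\le\frac12$. This proves the claim.

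**Claim 3.** *If $\sigma$ has fixed ratio $\rho$, then*
$$N_\sigma(1,\tfrac14)\ge c\big(\delta^{-2}+(\rho-\rho_*)^2\delta^{-4}\big).\tag{4.4}$$

Solving the equation for $\chi$ gives $|\chi|^2\le4\rho_+^2\delta^2/(\delta^2+(\rho-\rho_*)^2)$. The left side of (4.3) is therefore at most $K\delta^4T/(\delta^2+(\rho-\rho_*)^2)$, and (4.4) follows. Together with Claim 1, this also shows that the dependence on $\Delta$ in Theorem 3.1(1) is sharp.

**Claim 4.** *If $\sigma$ is predetermined, then $N_\sigma(1,\frac14)\ge c\delta^{-3}$ for some $\rho_*\in\mathcal I$.*

Now the function $\rho(t)$ does not depend on $\rho_*$. We can write
$$\chi(t)=\int_0^tg_t(s)e^{i\delta\rho_*s}\,ds,\qquad g_t(s)=\delta^2\rho(t-s)\exp\Big(-\delta^2s-i\delta\int_{t-s}^t\rho\Big).$$
By Plancherel's theorem in the variable $\rho_*$,
$$\int_{\mathbb R}|\chi(t)|^2\,d\rho_*=\frac{2\pi}\delta\int_0^t|g_t(s)|^2\,ds\le\pi\rho_+^2\delta.$$
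So for each $T$ there is $\rho_*\in\mathcal I$ for which the left side of (4.3) is at most $K\delta^3T$. Take $T=c\delta^{-3}$ with $c$ so small that (4.3) fails. Then $N_\sigma(1,\frac14)>T$. ∎

**Example 4.2** (a corridor). In this example the ratio steers a wave packet across the plane. We record the route chosen by the rule and then add damping outside a corridor around that route, where the rule cannot notice it. Changing a problem away from the evaluated points is the resisting-oracle principle of [13].

Let $C=H$ be the space of real functions in $L^2(\mathbb R^2)$ whose Fourier transforms are supported in $[-1,1]^2$. Every separable infinite-dimensional real Hilbert space is isometric to it. The derivatives $\partial_1,\partial_2$ are commuting skew operators of norm $1$ on $H$. They generate the translations $\mathcal T_rx=x(\cdot-r)$, $r\in\mathbb R^2$.

For a closed convex set $D\subseteq H$ containing $0$ and a number $\tau\ge2$, put
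$$F=\delta\partial_1+\tau^{-1}(I-P_D),\qquad U=\mathcal T_{(0,\delta)}=e^{-\delta\partial_2}.$$
Then $F$ is monotone and $1$-Lipschitz, $U$ is a linear isometry, and $S=\{0\}$.

We have $\|I-U\|\le\delta$ and $\|I-U-\delta\partial_2\|\le\delta^2$. With (2.3), this gives
$$\|\dot\xi+\delta(\rho\partial_1+\partial_2)\xi\|\le K\big(\delta\sqrt E+\delta^2+\tau^{-1}\operatorname{dist}(y,D)\big).$$
Put $r(t)=\delta(\int_0^t\rho,\ t)$. For $0\le t-s\le\delta^{-2}$, variation of constants yields
$$\|\xi(t)-\mathcal T_{r(t)-r(s)}\xi(s)\|\le K\delta\sqrt{t-s}+\frac K\tau\int_s^t\operatorname{dist}(y,D).\tag{4.5}$$

Set $\eta=1/100$. Fix a unit vector $x^\circ\in H$ and a number $A$ such that the $L^2$ norm of $x^\circ$ outside $[-A,A]^2$ is at most $\eta/2$. Run the given rule $\sigma$ from $x^\circ$ on the *base problem* $D=H$, which does not depend on $\tau$.

Using this run, define $G(s)=\delta\int_0^{s/\delta}\rho$ for $s\ge0$, and $G(s)=0$ for $s<0$. This function is $\rho_+$-Lipschitz. With $A'=(1+\rho_+)A$, the corridor is
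$$\Gamma=\{(s_1,s_2):\ |s_2|\le2/\delta,\ |s_1-G(s_2)|\le A'\}.$$
Write $|x|_{\rm out}=\|x\|_{L^2(\mathbb R^2\setminus\Gamma)}$. The *final problem* is the one with
$$D=\{x\in H:|x|_{\rm out}\le\eta\}$$
and with $\tau$ as chosen in Claim 3.

**Claim 1.** *On the final problem, $N_\sigma(1,\frac14)\ge c\delta^{-2}$, whatever the value of $\tau$.*

On the base problem all computed points are bounded by $K$, and $\|F\|,\|I-U\|\le\delta$. Hence $\|v_n\|$ and $\|w_n-y_n\|$ are at most $K\delta$. The recursion for $d_n$ then gives $E_n\le K\delta^2$.

Let $n_0=\lfloor c_0\delta^{-2}\rfloor$ with $c_0$ small. By (2.3) and (4.5), for $n\le n_0$ the points $x_n,w_n,y_n$ are within $K(\sqrt{c_0}+\delta)\le\eta/2$ of $\mathcal T_{r(t_n)}x^\circ$. The square $r(t_n)+[-A,A]^2$ lies in $\Gamma$. Hence $w_n,y_n\in D$ and $\|x_n\|>\frac14$.

The two problems have the same $C$ and $U$, and their operators $F$ agree on $D$. By induction, the deterministic rule $\sigma$ makes the same first $n_0$ steps on both. Therefore $N_\sigma(1,\frac14)>n_0$.

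**Claim 2.** *There are $\ell=K_3\delta^{-1/2}$ and $\rho_*\in\mathcal I$ such that*
$$\big|\{s\in[0,\ell]:\ r+s(\rho_*,1)\in\Gamma\}\big|\le\ell/2\qquad\forall r\in\mathbb R^2.\tag{4.6}$$

We count pairwise overlaps, as in Córdoba's work on the Kakeya maximal function [7]. For an integer $j$, call a slope $\rho$ *$j$-bad* if some line $s_1=\rho s_2+\text{const}$ lies in $\Gamma$ for a set of heights $s_2\in[j\ell,(j+2)\ell]$ of measure greater than $\ell/2$. Every slope that violates (4.6) is $j$-bad for some $j$.

Put $\gamma=80A'/\ell$. Two lines whose slopes differ by at least $\gamma$ are both in $\Gamma$ on a set of heights of measure at most $4A'/\gamma=\ell/20$. Five $j$-bad slopes that are pairwise $\gamma$-separated would thus produce a subset of $[j\ell,(j+2)\ell]$ of measure greater than $5\ell/2-10\ell/20=2\ell$. This is impossible. So the $j$-bad slopes are covered by four intervals of length $2\gamma$.

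For small $\delta$ we have $\ell\le2/\delta$, and then at most $10/(\delta\ell)$ values of $j$ have bad slopes. All bad slopes are therefore covered by intervals of total length at most $6400A'/(\delta\ell^2)=6400A'/K_3^2$. This is less than $|\mathcal I|$ when $K_3$ is large, which proves the claim.

**Claim 3.** *With $\tau=\ell/\delta=K_3\delta^{-3/2}$, the final problem has $N_*(1,\frac18)\le K\delta^{-3/2}$.*

Use the ratio $\rho_*$ at every step, from any point of the unit ball. Since $0\in D$,
$$\langle\phi,y\rangle=\tau^{-1}\langle y-P_Dy,y\rangle\ge\tau^{-1}\operatorname{dist}(y,D)^2.$$
Let $k$ be a positive integer. By Lemma 2.2(3), some interval $[s,s+\tau]\subseteq[0,k\tau]$ satisfies
$$\frac1\tau\int_s^{s+\tau}\operatorname{dist}(y,D)^2\le\frac Kk.$$
On this interval put $\tilde\xi(t)=\mathcal T_{\delta(t-s)(\rho_*,1)}\xi(s)$. By (4.5),
$$\|\xi(t)-\tilde\xi(t)\|\le K(\delta^{1/4}+k^{-1/2}).\tag{4.7}$$
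By (4.6) and Fubini's theorem,
$$\frac1\tau\int_s^{s+\tau}|\tilde\xi|_{\rm out}^2\ge\frac12\|\xi(s)\|^2.$$
On the other hand,
$$|\tilde\xi|_{\rm out}\le\eta+\operatorname{dist}(y,D)+K\sqrt E+\|\xi-\tilde\xi\|.$$
Taking root mean squares over the interval gives
$$\|\xi(s)\|\le\sqrt2\,\eta+K(k^{-1/2}+\tau^{-1/2}+\delta^{1/4}).$$

Fix $k$ large, depending only on $\mathcal P$. For small $\delta$, this estimate and (4.7) give $\|\xi(t)\|\le3\eta$ on the whole interval. Some $t$ in the interval has $E(t)\le K/\tau$. By Lemma 2.2(1), the index $n$ with $t\in[t_n,t_{n+1})$ satisfies
$$\sqrt{V_n}\le4\eta<\tfrac34\cdot\tfrac18,\qquad n\le1+k\tau/\alpha_-.$$
Lemma 2.2(2) completes the proof. ∎

**Remark 4.3.** The examples do not rely on overestimating the Lipschitz constant. Append one real coordinate on which $F$ and $U$ are the identity. The best Lipschitz constant of $F$ is then $1$. The slow runs start with this coordinate equal to zero, and it stays zero. For constant rules the new coordinate evolves separately and satisfies $V_n\le KE_n$, so its contribution to $V_n$ decays geometrically. All the bounds persist.

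**Remark 4.4.** Theorem 3.1(1) fails for quasi-nonexpansive mappings. In $\ell^2$, divide the quarter circle between the $k$th and $(k+1)$st basis vectors into $4^k$ equal arcs, and list all division points in order as $u_1,u_2,\dots$. Let $p_1=u_1$ and $p_{n+1}=\langle p_n,u_{n+1}\rangle u_{n+1}$. Then $p_n\rightharpoonup0$ and $\|p_n\|\ge1-\pi^2/24>\frac12$.

Set $Up_n=2p_{n+1}-p_n$, and $U=0$ elsewhere. This mapping is quasi-nonexpansive, $Fix(U)=\{0\}$, and $I-U$ is demiclosed at zero. Take $C=H$, $F=0$ and $\mu_n\equiv0$. With $\alpha_n\equiv\frac12$, the sequence $p_n$ is a run, so $N_\sigma(1,\frac14)=\infty$. With $\alpha_n\equiv\alpha_-$, a run that meets some $p_n$ moves to a ray containing no $p_k$. Every other step multiplies the iterate by $1-\alpha_-$. Hence $N_*(1,\frac18)\le K$.

## 5. Conclusions

We compared ways of choosing the parameters of (1.1) within $\mathcal P$, for nonexpansive $U$ and monotone Lipschitz $F$. The guarantee
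$$N_\sigma(R,\varepsilon)\le K\,\lceil\log_2(2R/\varepsilon)\rceil\,N_*(R,\varepsilon/2)^p$$
is attainable on all problems with $p=2$ for constant rules, $p=3/2$ for predetermined rules, and $p=4/3$ for deterministic adaptive rules. None of these exponents can be lowered.

Thus the third vertex introduced in [16] can reduce the iteration count to the order of its square root, and no further. No deterministic rule obtains the full benefit of tuning on every problem. We have not determined the optimal exponent for randomized adaptive rules, or for adaptive rules in a fixed finite dimension.
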